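# Order-optimal worst-case interference leakage of distortionless beamformers for unstructured interferers in white noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive beamformer does little to suppress an interferer until the interferer to noise ratio (INR) passes a breakpoint. Tuladhar, Buck and Wage modeled this breakpoint for the diagonally loaded MVDR beamformer. This paper determines, up to constant factors, how far any distortionless beamformer can lower it.

The setting is a large array of $N$ sensors with $L$ Gaussian snapshots, bounded $N/L$, and white noise of known power. There are at most $K\le N^{1/4}$ interferers. Their powers and steering vectors are arbitrary, except that their span is separated from the look direction. If the white noise gain must be at least $N/\Gamma$, where $\Gamma\ge2$, the smallest worst-case mean leakage has order

$$\sqrt{N/L}\;\max_{1\le k\le K}\;k^{-2}\min(\Gamma,\sqrt N)^{-1/(2k)}.$$

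For one interferer and unconstrained white noise gain, the optimal INR breakpoint has order $N^{-3/4}L^{-1/2}$. This is a factor $N^{1/4}$ below the phase transition of the sample eigenvector. With $\log N$ interferers, the corresponding reduction in leakage is only of order $\log^2N$.

## 1. Introduction

Adaptive beamformers (ABFs) must learn where to place their notches from a finite set of snapshots. A loud interferer is easy to locate, and a very quiet one contributes little to the output. The difficult interferers lie in between. They matter in applications such as radio astronomy, where long integration exposes interference far below the noise floor [1].

Prior work by Buck and Wage [2] used random matrix theory (RMT) to model the mean notch depth of the dominant mode rejection (DMR) ABF. Tuladhar, Buck and Wage [3] developed a model for the diagonally loaded minimum variance distortionless response (DL-MVDR) ABF with one interferer. In their model, adaptation begins at an INR of order $1/N$ for fixed loading, however many snapshots are collected. Gupta [4] improved weak interferer suppression by subtracting noise power from the sample covariance matrix (SCM). Methods that rely on the principal sample eigenvector meet a further limit: in the RMT regime, that vector is asymptotically orthogonal to the interferer when the INR is below $(NL)^{-1/2}$ [5].

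More recently, Gurdogan and Shkolnik [6] corrected sample eigenvectors to remove the bias of minimum variance weights when the spike eigenvalues grow linearly with $N$. Seong, Hong and Jung [7] used reference directions to improve eigenvector estimates above the phase transition. Cheng, Chen and Song [8] proved sharp local minimax bounds over all beamformers. Their bounds concern signal to interference plus noise ratio (SINR) loss as $L\to\infty$, with the array and a regular scene fixed. These results do not determine how weak an interferer can be suppressed.

This paper proves matching lower and upper bounds on the worst-case leakage over all interferer powers, for unstructured steering vectors and bounded $N/L$. The bounds also give the dependence on the number of interferers and on the white noise gain.

Several ingredients come from other work. Polynomial weights underlie the multistage Wiener filter [9]. Kong and Valiant [10] combined unbiased moment estimates with polynomial approximation, and Wu and Yang [11] used moment matching for measures with few atoms. The factor $k^{-2}$ and the Chebyshev filter are familiar from the complexity theory of linear equations [12]. The construction splits Gaussian data by adding and subtracting noise [13], and the statistical benefit of asymmetric matrices was studied in [14]. The main step in the lower bound is a prior under which every beamformer acts as a scalar filter on the interferer strengths.

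The next section defines the beamformers and their leakage. Sec. 3 states and proves the bounds. Sec. 4 compares them with the DL-MVDR model, and Sec. 5 concludes.

## 2. Distortionless Beamformers

The snapshots $\mathbf x_1,\dots,\mathbf x_L$ are independent $\mathcal{CN}(0,I+A)$ vectors, where

$$A=\sum_{j=1}^K\sigma_j^2\mathbf v_j\mathbf v_j^H,\qquad \|\mathbf v_j\|^2=N.$$

The noise has unit power, so $\sigma_j^2$ is an INR. The SCM is $S=L^{-1}\sum_l\mathbf x_l\mathbf x_l^H$, and $c=N/L$.

Let $\mathbf v_0$ be the look direction steering vector and $\mathbf w$ the weight vector. Normalize them as $\mathbf e=\mathbf v_0/\sqrt N$ and $h=\sqrt N\,\mathbf w$. A *beamformer* is any measurable, possibly randomized, function $h$ of the snapshots that satisfies

$$h^H\mathbf e=1,\qquad \|h\|^2\le\Gamma. \tag{1}$$

The second condition says that the white noise gain (WNG) $1/\|\mathbf w\|^2$ is at least $N/\Gamma$. Taking $\Gamma=\infty$ removes it. The beamformer may depend on $N$, $L$, $K$ and $\Gamma$.

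### 2.1. Notch Depth and Leakage

The notch depth at interferer $j$ is $\mathrm{ND}_j=|\mathbf w^H\mathbf v_j|^2$. The interference leakage, in units of the output noise power of the conventional beamformer, is

$$\mathrm{IL}(h)=h^HAh=N\sum_j\sigma_j^2\,\mathrm{ND}_j.$$

Fix $0<\vartheta\le1/2$, and let $P_A$ project onto the range of $A$. Define

$$\mathcal A_K=\{A\succeq0:\ \operatorname{rank}A\le K,\ \|P_A\mathbf e\|^2\le\vartheta\},\qquad \mathrm{IL}^*=\inf_h\sup_{A\in\mathcal A_K}\mathbb E\,\mathrm{IL}(h).$$

For one interferer the constraint reads $\cos^2(\mathbf v_0,\mathbf v_1)\le\vartheta$. The powers are unrestricted, and the steering vectors need not be planewaves.

The worst case is tied to the breakpoint. With loading $\delta$, the ensemble notch depth in [3] gives

$$\mathrm{IL}=\frac{N\sigma_1^2(1+\delta)^2\cos^2(\mathbf v_0,\mathbf v_1)}{\big(1+\delta+N\sigma_1^2\sin^2(\mathbf v_0,\mathbf v_1)\big)^2}. \tag{2}$$

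This peaks at $N\sigma_1^2\sin^2(\mathbf v_0,\mathbf v_1)=1+\delta$, which is where the DL-MVDR ABF begins to adapt.

## 3. Bounds

Fix $c_0<\infty$. Throughout, $C$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\vartheta$ and $c_0$.

**Theorem 1.** *There is $N_0=N_0(\vartheta,c_0)$ such that the following holds. Suppose $N\ge N_0$, $c\le c_0$, $1\le K\le N^{1/4}$ and $2\le\Gamma\le\infty$. Put*

$$\gamma=\min(\Gamma,\sqrt N),\qquad \Psi=\max_{1\le k\le K}k^{-2}\gamma^{-1/(2k)}.$$

*Then $\mathrm{IL}^*\asymp\sqrt c\,\Psi$. The upper bound is attained by a beamformer with $\|h\|^2\le\gamma$.*

The proof uses three standard results. A *standard* matrix has independent $\mathcal{CN}(0,1)$ entries.

**(F1)** Let $Z$ be a standard $p\times q$ matrix, $x\ge0$ and $\epsilon=(\sqrt p+x)/\sqrt q$. With probability at least $1-2e^{-x^2}$,
$$\|ZZ^H/q-I\|\lesssim\epsilon+\epsilon^2,\qquad \|Z\|\lesssim\sqrt p+\sqrt q+x.$$
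This is [15, Thm. 4.6.1], applied to the stacked real and imaginary parts.

**(F2)** A polynomial $\phi$ in independent standard Gaussian variables satisfies the Poincaré inequality $\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2$.

**(F3)** Let a probability measure $\mu$ have density proportional to $e^{-U}$ on an open convex set, with $\nabla^2U\succeq aI$ and $a>0$. If $d\mu'\propto e^\Delta d\mu$ and $\|\nabla\Delta\|\le G$, then the total variation distance between $\mu$ and $\mu'$ is at most $G/(2\sqrt a)$. This combines the Bakry–Émery logarithmic Sobolev inequality [16] with Pinsker's inequality.

Symbols introduced in Secs. 3.1 and 3.2 are local to those subsections.

### 3.1. Lower Bound

Fix $k\le K$. The goal is to show $\mathrm{IL}^*\gtrsim\sqrt c\,k^{-2}\gamma^{-1/(2k)}$. Terms written $o(1)$ vanish as $N\to\infty$, uniformly in the other parameters.

By (F1) there is an absolute constant $C_1\ge1$ with the following property. If $c\le1$ and $\|A\|\le\sqrt c$, then with probability $1-o(1)$ the SCM lies in the convex set

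$$\mathcal G=\{S=S^H:\|S-I\|<\Lambda\},\qquad\Lambda=C_1\sqrt c.$$

Extra snapshots cannot increase $\mathrm{IL}^*$. After multiplying $L$ by a constant integer, it may therefore be assumed that $\Lambda\le1/2$.

**A scalar inequality.** Set

$$\tau=\frac{\gamma^{-1/(2k)}}{20},\qquad (d,B)=\begin{cases}(k,\sqrt\Gamma)&\text{if }\Gamma<\sqrt N,\\ (2k,\sqrt N)&\text{if }\Gamma\ge\sqrt N.\end{cases}$$

In both cases $B\tau^d\le1/20$. For $0\le j<d$ define

$$t_j=\frac{\tau(1+4j^2)}{4d^2}\le\tau,\qquad \omega_0=\frac12,\qquad \omega_j=\binom{2d-2}{d-1+j}\Big/\binom{2d-2}{d-1}\quad(j\ge1).$$

A central difference of order $2d-2$ annihilates polynomials in $j$ of lower degree. Hence

$$\sum_j(-1)^j\omega_jt_j^i=0\qquad(0\le i\le d-2). \tag{3}$$

Since $\omega_j\le1$, it also holds that

$$\sum_j\frac{\omega_j}{1+4j^2}\le\frac12+\frac{\pi^2}{24}<1. \tag{4}$$

**Lemma 1.** *If $p(t)=1+\sum_{i\ge1}p_it^i$ with $|p_i|\le B$, then $\sum_j\omega_j|p(t_j)|^2\ge1/25$.*

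*Proof.* Let $\ell(p)=\sum_j(-1)^j\omega_jp(t_j)/(1+4j^2)$. The sum $\ell(1)$ alternates with decreasing terms, so $\ell(1)\ge1/2-1/5$. By (3), $\ell(t^i)=0$ for $1\le i<d$. By (4), $|\ell(t^i)|\le\tau^i$ for every $i$. Thus $|\ell(p)|\ge3/10-2B\tau^d\ge1/5$. Cauchy–Schwarz and (4) give $|\ell(p)|^2\le\sum_j\omega_j|p(t_j)|^2$. ∎

**The priors.** If $d=k$, there is one prior, indexed by $J=\{0,\dots,d-1\}$. If $d=2k$, there are two, for which $J$ consists of the even or the odd indices. In either case $|J|=k$.

Choose coordinates in which $\mathbf e$ is the first basis vector. Let $F$ be the $N\times k$ matrix with columns $\binom{f_j}{b_j}$, $j\in J$. The vectors $b_j\in\mathbb C^{N-1}$ are random, while

$$f_j=(\beta\Lambda t_0\omega_j)^{1/2},\qquad \beta=\vartheta/(4C_1^2).$$

Let $Y$ have columns $(L\Lambda/t_j)^{1/2}b_j$. Let $\mathcal B$ be the set on which $(N/4)I\preceq Y^HY\preceq4NI$. The prior has density proportional to

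$$\mathbf 1_{\mathcal B}\,\det(I-F^HF)^{-L}\exp\Big(-L\sum_{j\in J}(1+\Lambda/t_j)\|b_j\|^2\Big), \tag{5}$$

and the interference covariance is $A=(I-FF^H)^{-1}-I$.

These scenes are admissible. Write $b$ for the matrix of the $b_j$, $f$ for the vector of the $f_j$, and $T=\operatorname{diag}(t_j)_{j\in J}$. Since $L\Lambda^2=C_1^2N$, on $\mathcal B$

$$\frac{\Lambda}{4C_1^2}T\preceq b^Hb\preceq\frac{4\Lambda}{C_1^2}T.$$

Together with $kt_0\le\tau/4$, this gives $\|F\|^2\le5\tau\sqrt c\le\sqrt c/4$. So (5) is a proper prior, $FF^H\preceq A\preceq2FF^H$, and

$$\frac{\Lambda t_0}{4C_1^2}\le\lambda\le10\tau\sqrt c\quad\text{for each nonzero eigenvalue }\lambda\text{ of }A. \tag{6}$$

By (4),

$$\|P_A\mathbf e\|^2=f^H(F^HF)^{-1}f\le f^H(b^Hb)^{-1}f\le4C_1^2\beta\sum_j\frac{\omega_j}{1+4j^2}\le\vartheta.$$

Thus $A\in\mathcal A_K$ and $\|A\|\le\sqrt c$. In particular, $S\in\mathcal G$ with probability $1-o(1)$ under each prior.

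**The posterior.** For $S\in\mathcal G$ write

$$S=\begin{pmatrix}s&z^H\\z&I+D\end{pmatrix},\qquad R_j=\Big(\frac{\Lambda}{t_j}I-D\Big)^{-1}.$$

Then $\|z\|,\|D\|\le\Lambda$ and

$$\frac{t_j}{2\Lambda}I\preceq R_j\preceq\frac{2t_j}{\Lambda}I. \tag{7}$$

Given $F$, the Wishart density of $S$ is a constant multiple of

$$(\det S)^{L-N}e^{-L\operatorname{tr}S}\det(I-F^HF)^Le^{L\operatorname{tr}F^HSF}.$$

The determinant in (5) cancels the second determinant here. Completing the square shows that the posterior is a Gaussian law $\mathbb Q_S$ conditioned on $\mathcal B$. Under $\mathbb Q_S$ the columns are independent, with

$$b_j\sim\mathcal{CN}(f_jR_jz,\;R_j/L). \tag{8}$$

The conditioning is negligible. By (7), under $\mathbb Q_S$,

$$\|\mathbb EY\|_F^2\le\vartheta Nt_0\sum_{j\in J}t_j\le\tau^2N.$$

The columns of $Y_0=Y-\mathbb EY$ have covariances between $I/2$ and $2I$. Hence $\mathbb EY_0^HY_0$ is diagonal with entries in $[(N-1)/2,\,2N]$, and each entry of $Y_0^HY_0$ has variance at most $4N$. These variances sum to at most $4N^{3/2}$. By Chebyshev's inequality, all singular values of $Y_0$ lie in $[0.6\sqrt N,1.5\sqrt N]$ with probability $1-o(1)$. Since $\|\mathbb EY\|\le\sqrt N/20$,

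$$\mathbb Q_S(\mathcal B)=1-o(1)\quad\text{uniformly on }\mathcal G. \tag{9}$$

Integrating out the $b_j$ and using (9) shows that the law of $S$ is within $o(1)$ in total variation of the probability measure $\mu_J$ on $\mathcal G$ given by

$$d\mu_J\propto(\det S)^{L-N}e^{-L\operatorname{tr}S+\Phi_J(S)}dS,\qquad \Phi_J=\sum_{j\in J}\big[Lf_j^2(s+z^HR_jz)+\log\det R_j\big].$$

**The two priors give similar data.** Suppose $d=2k$. Consider a Hermitian perturbation of $S$ with unit Frobenius norm and blocks $\dot z,\dot D$. The second derivative of $z^HR_jz$ in this direction is

$$2(\dot z+\dot DR_jz)^HR_j(\dot z+\dot DR_jz)\le16t_j/\Lambda.$$

The second derivative of $\log\det R_j$ is $\operatorname{tr}(R_j\dot DR_j\dot D)\le4\tau^2L/N$. Summing gives $\nabla^2\Phi_J\preceq5\tau^2L\,I$.

On $\mathcal G$, $\|S\|\le3/2$, and $L-N\ge L/2$. So the Hessian of $-(L-N)\log\det S$ is at least $(2L/9)I$. Therefore (F3) applies to each $\mu_J$ with $a=L/5$.

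Let $\Delta=\Phi_{\rm even}-\Phi_{\rm odd}$. Expanding $R_j$ gives

$$\Delta=L\beta\Lambda t_0\sum_j(-1)^j\omega_j\Big[s+\sum_{i\ge1}(t_j/\Lambda)^i\,z^HD^{i-1}z\Big]+\sum_j(-1)^j\log\det R_j.$$

By (3), the term in $s$ and all terms with $i\le d-2$ cancel. The gradient of $z^HD^{i-1}z$ has norm at most $(i+1)\Lambda^i$. The gradient of the first part of $\Delta$ therefore has norm at most

$$L\beta\Lambda t_0\,d\sum_{i\ge d-1}(i+1)\tau^i\le\tfrac12L\beta\Lambda\tau^d\le\sqrt L/40.$$

The last step uses $L\Lambda=C_1\sqrt{NL}$ and $\sqrt N\tau^d\le1/20$.

The gradient of the second part is $\sum_j(-1)^jR_j$. The $R_j$ commute and increase with $j$, so this sum has spectral norm at most $2\tau/\Lambda$. Its Frobenius norm is at most $2\tau\sqrt N/\Lambda\le\sqrt L/10$.

Thus $\|\nabla\Delta\|\le\sqrt L/8$. By (F3), $\mu_{\rm even}$ and $\mu_{\rm odd}$ are within $1/5$ in total variation.

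**Every beamformer leaks.** Write an arbitrary beamformer as $h=\binom{1}{-g}$. The SCM is sufficient. Given $S$, the vector $g$ is therefore independent of $F$, and its law does not depend on the prior.

Fix $S\in\mathcal G$ and $g$. The leakage satisfies

$$\mathrm{IL}(h)\ge Z:=\sum_{j\in J}|f_j-b_j^Hg|^2.$$

By (8),

$$\mathbb E_{\mathbb Q_S}Z=\sum_{j\in J}\Big[f_j^2|p(t_j)|^2+\frac{g^HR_jg}{L}\Big],\qquad p(t)=1-\sum_{i\ge1}\frac{z^HD^{i-1}g}{\Lambda^i}\,t^i. \tag{10}$$

The filter $p$ does not depend on $J$, and its coefficients satisfy $|p_i|\le\|g\|$.

Sum (10) over the one or two priors. If $\|g\|\le B$, Lemma 1 shows that the sum is at least $\beta\Lambda t_0/25$. Otherwise (1) forces $d=2k$ and $\|g\|^2>N$. Then (7) gives

$$g^HR_0g/L\ge\Lambda t_0/(2C_1^2)\ge\beta\Lambda t_0.$$

The sum is thus at least $\beta\Lambda t_0/25$ for every $g$.

Under $\mathbb Q_S$, the variable $Z$ is a sum of squared moduli of independent complex Gaussians, so $\mathbb EZ^2\le2(\mathbb EZ)^2$. By Cauchy–Schwarz and (9), conditioning on $\mathcal B$ retains at least half of its mean.

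Finally, integrate over $S$. When there are two priors, use the smaller of their two marginal densities, which has mass at least $4/5-o(1)$ on $\mathcal G$. The Bayes risks sum to at least $(4/5-o(1))\beta\Lambda t_0/50$. Some scene in the support of a prior therefore has

$$\mathbb E\,\mathrm{IL}(h)\gtrsim\Lambda t_0\gtrsim\sqrt c\,k^{-2}\gamma^{-1/(2k)}. \tag{11}$$

Maximizing over $k$ proves the lower bound. ∎

### 3.2. Upper Bound

The beamformer projects out the strong interferers and applies a polynomial filter to those that remain. The choice of filter is a deterministic problem and is treated first. For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients.

**Lemma 2.** *Let $B>1$. There is a measurable rule that maps real numbers $\hat\nu_0,\dots,\hat\nu_{2K-1}$ to a real polynomial $\hat p$ of degree at most $K$, with $\hat p(0)=1$ and $\|\hat p\|_1\le B$, and has the following property. For every measure*

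$$\nu=\sum_{j=1}^K\alpha_jt_j\delta_{t_j},\qquad 0\le t_1\le\dots\le t_K\le1,\quad\alpha_j\ge0,\quad\sum_j\alpha_j\le4, \tag{12}$$

*with moment error $\eta=\max_{0\le i<2K}|\hat\nu_i-\int t^id\nu|$,*

$$\int\hat p^2d\nu\lesssim(1+B^2\eta)^2\max_{1\le k\le K}k^{-2}B^{-1/k}.$$

*Proof.* For an integer $m\ge1$ and $r>0$, define the polynomial $q_{m,r}$ of degree $m-1$ by

$$q_{m,r}(rm^2\sin^2\varphi)=\frac{\sin((2m-1)\varphi)}{(2m-1)\sin\varphi}.$$

It satisfies $q_{m,r}(0)=1$ and $t\,q_{m,r}(t)^2\le r$ on $[0,rm^2]$. Its zeros are $rm^2\sin^2(\pi i/(2m-1))\ge ri^2$ for $1\le i<m$. Put $C_2=8e^2$.

*Case $B<C_2^K$.* Take $m=\lceil\log B/\log C_2\rceil\le K$ and $\hat p=q_{m,1/m^2}$. Then

$$\|\hat p\|_1\le\prod_{i<m}\frac{2m^2}{i^2}\le(2e^2)^{m-1}\le B,\qquad \int\hat p^2d\nu\le\frac4{m^2}\le4C_2m^{-2}B^{-1/m}.$$

*Case $B\ge C_2^K$.* Put

$$\tau=C_2B^{-1/K}\le1,\qquad r=\tau/K^2,\qquad B_1=4^{-K}B,\qquad b=K\tau B_1.$$

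Let $\mathcal P$ consist of the real polynomials of degree at most $K$ with

$$p(0)=1,\qquad |p_K|\le B_1,\qquad \|p-p_Kt^K\|_1\le b.$$

Each has $\|p\|_1\le(K+1)B_1\le B$.

The set $\mathcal P$ contains a good filter $p^*$ for $\nu$. If $t_m\le rm^2$ for some $m$, take the largest such $m$ and set

$$p^*(t)=q_{m,r}(t)\prod_{j>m}(1-t/t_j).$$

Otherwise set $p^*(t)=\prod_{j=1}^K(1-t/t_j)$. In either case $t_jp^*(t_j)^2\le r$ for all $j$, so $\int p^{*2}d\nu\le4r$.

The zeros of $p^*$ can be labeled by distinct indices $i\le K$ so that zero $i$ is at least $ri^2$. The corresponding linear factor has norm at most $2/(ri^2)$. The product of all $K$ such bounds is at most $(2e^2/\tau)^K=B_1$. Any product that omits one index is at most $\tau B_1$.

In the first construction, $p^*$ has degree $K-1$ and norm at most $\tau B_1$. In the second, $|p_K^*|\le B_1$, and each lower order term in the expansion omits an index, so those terms have total norm at most $K\tau B_1$. Hence $p^*\in\mathcal P$.

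Let $\Omega(t)=\prod_j(t-t_j)$. Either $p_K^*=0$ or $p^*=p_K^*\Omega$. Therefore

$$|p_K^*|\,\|\Omega-t^K\|_1\le b,\qquad \|\Omega-t^K\|_1\le2^K. \tag{13}$$

The rule uses a criterion that avoids the moment of order $2K$. Let $\mathcal F$ be the set of real polynomials of degree less than $K$ with $\|f\|_1\le2^{K+1}b$, and put

$$E(p)=\max_{f\in\mathcal F}\int(2pf-f^2)\,d\nu\le\int p^2d\nu.$$

Define $\hat E(p)$ by replacing each moment of $\nu$ with $\hat\nu_i$. Set $\lambda=4^{K+1}b/B^2=4K\tau/B$ and $\zeta=1+2B^2\eta$. For $p\in\mathcal P$,

$$|\hat E(p)-E(p)|\le\eta\big[2^{K+2}b(b+|p_K|)+4^{K+1}b^2\big]\le(\zeta-1)\lambda(b+|p_K|). \tag{14}$$

Choose $\hat p$ as a measurable minimizer over the compact set $\mathcal P$ of

$$\big(\hat E(p)-4r\big)_++\lambda|p_K|.$$

By (14), the value at $p^*$ is at most $\zeta\lambda(b+|p_K^*|)$. It follows that

$$|\hat p_K|\le\zeta(b+|p_K^*|),\qquad E(\hat p)\le4r+2\zeta\lambda(b+B_1)\lesssim\zeta r.$$

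The last step uses $\lambda(b+B_1)\le4K^3(K+1)4^{-K}r$.

The polynomial $f=\hat p-\hat p_K\Omega$ has degree less than $K$ and equals $\hat p$ at every atom of $\nu$. By (13),

$$\|f\|_1\le b+\zeta(2^K+1)b\le\zeta2^{K+1}b.$$

Using $f/\zeta\in\mathcal F$ in the definition of $E$ gives $E(\hat p)\ge\zeta^{-1}\int\hat p^2d\nu$. Hence $\int\hat p^2d\nu\lesssim\zeta^2r$, which proves the lemma. ∎

**Projection stage.** Split the data into two blocks of $n=\lfloor L/2\rfloor$ snapshots. Write $A=VV^H$, where $V$ has $K$ columns. The first block is $X=Va+W$, with $a$ and $W$ independent and standard. Define

$$S_1=XX^H/n,\qquad A_1=Vaa^HV^H/n,$$

$$\kappa=\|(aa^H/n)^{-1}\|,\qquad \rho=2\|WP_a\|^2/n+\|WW^H/n-I\|,$$

where $P_a$ projects onto the row space of $a$. The cross term in $h^HS_1h$ has magnitude at most $\frac12h^HA_1h+2\|WP_a\|^2\|h\|^2/n$. Consequently

$$\tfrac12A_1-\rho I\preceq S_1-I\preceq\tfrac32A_1+\rho I,\qquad A\preceq\kappa A_1. \tag{15}$$

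Let $\Pi$ project onto the orthogonal complement of the top $K$ eigenvectors of $S_1$. Since $\operatorname{rank}A_1\le K$, the upper bound in (15) gives $\Pi(S_1-I)\Pi\preceq\rho\Pi$. The lower bound then gives

$$\|\Pi A\Pi\|\le4\rho\kappa. \tag{16}$$

As a fallback, let $h_1$ minimize $h^H(S_1-I)h$ subject to $h^H\mathbf e=1$ and $\|h\|^2\le2$. Since $\vartheta\le1/2$, a feasible vector lies in $\ker A$. Comparing with that vector in (15) shows that

$$\mathrm{IL}(h_1)\le8\rho\kappa. \tag{17}$$

By (F1), $\mathbb P(\rho>Cy\sqrt c)\le4e^{-yN}$ for $y\ge1$. Also $\kappa\le\operatorname{tr}(aa^H/n)^{-1}$, and each diagonal entry of this inverse is $n$ divided by a Gamma variable of shape $n-K+1$. Thus

$$(\mathbb E\rho^4)^{1/4}\lesssim\sqrt c,\qquad(\mathbb E\kappa^4)^{1/4}\lesssim K. \tag{18}$$

Write the second block as $X'=Va'+W'$, and let $\mathcal N=\operatorname{range}\Pi\cap\ker A$. Let $\mathcal E$ be the event

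$$\rho\le C\sqrt c,\qquad\kappa\le2,\qquad\tfrac12I\preceq a'a'^H/n\preceq2I,\qquad\|P_{\mathcal N}\mathbf e\|^2\ge\tfrac14.$$

Then $\mathbb P(\mathcal E^c)\le Ce^{-N/C}$. For the first three conditions this follows from (F1). For the last, $\mathcal N$ has codimension at most $K$ in $\ker A$, and its law is invariant under unitary maps of $\ker A$. The fraction of $\|P_{\ker A}\mathbf e\|^2\ge1/2$ lost on projecting to $\mathcal N$ is therefore dominated by a $\mathrm{Beta}(K,\dim\ker A-K)$ variable. That variable exceeds $1/2$ with probability at most $Ce^{-N/C}$.

If $\gamma\le4$, use $h_1$. By (17), (18) and the bound on $\mathbb P(\mathcal E^c)$, its mean leakage is $O(\sqrt c)$, while $\Psi\ge1/2$. Assume from now on that $\gamma>4$.

**Filtering stage.** Define a quiescent weight and a blocking projector by

$$u=\Pi\mathbf e/\|\Pi\mathbf e\|^2,\qquad Q=\Pi-uu^H/\|u\|^2.$$

Generate an independent standard $N\times n$ matrix $W''$ and form

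$$X_\pm=\Pi(X'\pm W'')/\sqrt n,\qquad \hat A=X_+X_-^H/\Lambda,\qquad\Lambda=C_3\sqrt c.$$

The constant $C_3$ is chosen below. Apply Lemma 2 with $B=\sqrt\gamma/2$ and

$$\hat\nu_i=\operatorname{Re}\,u^H\hat A(Q\hat A)^iu.$$

The candidate weight is

$$\hat h=\hat p(Q\hat A)\,u.$$

It lies in the range of $\Pi$, and $\hat h^H\mathbf e=1$ because $Q\mathbf e=0$. The beamformer outputs $\hat h$ if $\Pi\mathbf e\ne0$ and $\|\hat h\|^2\le\gamma$. Otherwise it outputs $h_1$. Thus (1) always holds.

**Estimation errors.** Condition on $(a,W,a')$, and suppose that $\mathcal E$ holds. Put $M=\Pi Va'/\sqrt n$ and $\bar A=MM^H/\Lambda$. By (16), $\|M\|^2\lesssim\sqrt c$. Moreover,

$$X_\pm=M+\sqrt{2/n}\,\Pi W_\pm,$$

where $W_\pm=(W'\pm W'')/\sqrt2$ are independent standard matrices.

Apply (F1) to $W_\pm$ restricted to the row space of $M$, to $W_-$ itself, and to $W_+$ restricted to the row space of $W_-$. For $y\ge1$, with probability at least $1-Ce^{-yN}$,

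$$\|W_\pm M^H\|\lesssim\|M\|\sqrt{yN},\qquad\|W_+W_-^H\|\lesssim\sqrt{yN}\,(\sqrt n+\sqrt{yN}).$$

On this event $\|X_+X_-^H\|\lesssim y\sqrt c$. Integrating the tail shows that a sufficiently large $C_3$ gives

$$\|\bar A\|\le1,\qquad\mathbb E\|\hat A\|^q\le2^{-q}\quad(1\le q\le N). \tag{19}$$

Also $\mathbb E\|X_\pm\|^4\lesssim1$, by (F1).

Consider $\phi=y_1^H\hat A(Q\hat A)^{i-1}y_2$, where $1\le i\le2K$ and $y_1,y_2$ are fixed vectors of norm at most 2. This is a polynomial in the entries of $W_+$ and the conjugated entries of $W_-$. By independence and circular symmetry, every nonconstant monomial has mean zero. Hence

$$\mathbb E\phi=y_1^H\bar A(Q\bar A)^{i-1}y_2.$$

The product rule gives

$$\|\nabla\phi\|^2\lesssim\frac{i^2\|\hat A\|^{2i-2}\big(\|X_+\|^2+\|X_-\|^2\big)}{n\Lambda^2}.$$

Since $n\Lambda^2\gtrsim N$, it follows from (F2), (19) and Cauchy–Schwarz that

$$\operatorname{Var}\phi\lesssim i^24^{-i}/N. \tag{20}$$

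**Mean leakage.** The vector $h_*=P_{\mathcal N}\mathbf e/\|P_{\mathcal N}\mathbf e\|^2$ satisfies $M^Hh_*=0$. It has the form $u-g_*$ with $g_*=Qg_*$, and $\|u\|^2+\|g_*\|^2=\|h_*\|^2\le4$. Therefore

$$\nu_i:=u^H\bar A(Q\bar A)^iu=g_*^H(Q\bar AQ)^{i+1}g_*.$$

By the spectral theorem for $Q\bar AQ$, these are the moments of a measure $\nu$ of the form (12). For every real polynomial $p$,

$$\|M^Hp(Q\bar A)u\|^2=\Lambda\sum_{i,j}p_ip_j\nu_{i+j}=\Lambda\int p^2d\nu.$$

Summing (20) over $i$ gives $\mathbb E\eta^2\lesssim1/N$. Define also

$$\xi=\Lambda^{-1/2}\max_{i\le K}\big\|M^H[(Q\hat A)^i-(Q\bar A)^i]u\big\|.$$

Summing (20) over $i$ and over the at most $K$ singular directions of $M$ gives $\mathbb E\xi^2\lesssim K/N$.

For $h$ in the range of $\Pi$, the event $\mathcal E$ implies $\mathrm{IL}(h)\le2\|M^Hh\|^2$. So for every realization,

$$\mathrm{IL}(\hat h)\le4\Lambda\Big(\int\hat p^2d\nu+B^2\xi^2\Big).$$

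Lemma 2 bounds the conditional mean by

$$C\sqrt c\,\big[(1+\gamma^2/N)\Psi+\gamma K/N\big]\lesssim\sqrt c\,\Psi.$$

Here $\gamma^2\le N$ and $\gamma K/N\le N^{-1/4}\le\gamma^{-1/2}\le\Psi$.

If $\mathcal E$ holds and $\|\hat A\|\le1$, then $\|\hat h\|\le2B=\sqrt\gamma$, so the output is $\hat h$. By (19) and the bound on $\mathbb P(\mathcal E^c)$, the remaining event has probability at most $Ce^{-N/C}$. By (16) and (17), the leakage of the output never exceeds $4\gamma\rho\kappa$. Hölder's inequality and (18) bound the contribution of the remaining event by $C\gamma K\sqrt c\,e^{-N/C}\lesssim\sqrt c\,\Psi$. This completes the proof of Theorem 1. ∎

## 4. Results and Discussions

This section compares the bounds with the DL-MVDR model. The first consequence concerns the single interferer case of [3].

**Corollary 1.** *Under the assumptions of Theorem 1, let $K=1$, $\Gamma\ge\sqrt N$ and $\sigma_*^2=N^{-3/4}L^{-1/2}$.*

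1. *One beamformer, with WNG at least $\sqrt N$, has $\mathbb E\,\mathrm{ND}\lesssim\sigma_*^2/\sigma_1^2$ for every interferer with $\cos^2(\mathbf v_0,\mathbf v_1)\le\vartheta$.*
2. *Every beamformer has $\mathbb E\,\mathrm{ND}\gtrsim1$ for some such interferer with $\sigma_1^2\asymp\sigma_*^2$.*
3. *If the beamformer commutes with all unitary maps that fix $\mathbf v_0$, the interferer in part 2 can be a planewave on a half-wavelength uniform linear array.*

*Proof.* Part 1 is the upper bound divided by $N\sigma_1^2$. Part 2 follows from (6) and (11) with $k=1$. In part 3, the mean notch depth depends on the interferer only through $\sigma_1^2$ and $\cos^2(\mathbf v_0,\mathbf v_1)$. A planewave attains every value of this cosine between the look direction and the first null. ∎

The DL-MVDR and DMR ABFs both have the symmetry in part 3. For a fixed interferer cosine and fixed loading, the INR scales compare as follows.

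| Beamformer or statistic | INR at which adaptation begins |
|---|---|
| DL-MVDR model [3] | $(1+c+\delta)/(N\sin^2(\mathbf v_0,\mathbf v_1))$ |
| Principal sample eigenvector [5] | $N^{-1/2}L^{-1/2}$ |
| Best guarantee over $\mathcal A_1$, fixed $\Gamma\ge2$ | $\asymp N^{-1/2}L^{-1/2}$ |
| Best guarantee over $\mathcal A_1$, $\Gamma\ge\sqrt N$ | $\asymp N^{-3/4}L^{-1/2}$ |

The third row follows from Theorem 1, (6) and (11) in the same way as the corollary. Up to constants, the eigenvector phase transition is thus the true limit when the WNG loss is bounded. It can be passed by a growing factor when more WNG is given up.

**Leakage vs snapshots.** The peak of (2) is $(1+\delta)\cot^2(\mathbf v_0,\mathbf v_1)/4$, even with a known covariance. The optimal worst-case leakage instead falls by 5 dB per decade of $L$, and no beamformer has a steeper slope. This is consistent with the 10 dB per decade reported in [3] for a fixed strong interferer, because the hardest interferer becomes weaker as $L$ grows.

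**Leakage vs WNG.** For fixed $K$, the optimal leakage is proportional to $\sqrt c\,\gamma^{-1/(2K)}$ up to constants. Each further decibel of suppression asymptotically costs $2K$ dB of WNG. The exchange ends when the WNG reaches $\sqrt N$, for every $K$ in the theorem. Beyond that point the two priors of Sec. 3.1 cannot be reliably distinguished, and they require different weights.

**Leakage vs number of interferers.** With $\Gamma\ge\sqrt N$, the maximum in Theorem 1 evaluates to

$$\mathrm{IL}^*\asymp\sqrt{N/L}\times\begin{cases}K^{-2}N^{-1/(4K)}&1\le K\le\frac14\log N,\\[2pt] (\log N)^{-2}&\frac14\log N\le K\le N^{1/4}.\end{cases}$$

The gain over the eigenvector scale is of order $N^{1/4}$ for one interferer and $N^{1/8}$ for two. It is only of order $\log^2N$ once there are $\log N$ interferers. A single interferer analysis therefore overstates what is possible in a richer scene.

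**Scope.** The bounds determine orders of magnitude, and their constants have not been optimized. They concern leakage, so suppression obtained by giving up WNG need not improve SINR. The lower bound does not cover a beamformer that exploits a known array manifold. Unknown noise power and unbounded $N/L$ are not treated.

## 5. Conclusion

This paper determines, up to constants, the smallest worst-case mean leakage of a distortionless beamformer. The result holds for large arrays with bounded $N/L$, known white Gaussian noise, and at most $N^{1/4}$ unstructured interferers separated from the look direction. For one interferer, the INR breakpoint in the DL-MVDR model can be lowered to order $N^{-3/4}L^{-1/2}$ and no further. Reaching this limit reduces the guaranteed WNG to order $\sqrt N$, and the available gain shrinks rapidly as interferers are added.
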